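# Decentralization alone can destroy the global convergence of a discrete-time primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Bin, Notarnicola and Parisini combined the Arrow-Hurwicz-Uzawa method with the Wang-Elia consensus scheme and proved semiglobal exponential stability. They ascribe the lack of global convergence to the constraints, which can already make the centralized method diverge. This paper shows that the network is a second cause.

We consider constant stepsizes and a class of symmetric linear time-invariant schemes that includes Wang-Elia, EXTRA, exact diffusion and gradient tracking. For every scheme in the class other than instantaneous averaging, and every $p>1$, we construct a strongly convex problem in four variables with Lipschitz gradients and two properties. For all small stepsizes $\gamma$, the centralized error is $O(e^{-\gamma t/2}(r+r^p))$ from every initial error $r$. For every stepsize, the distributed algorithm has unbounded solutions. The condition $p>1$ is sharp: under Lipschitz gradients and a regular optimum, a centralized bound with $p=1$ is inherited, for small stepsizes, by every exact scheme in the class. Finally, we give a scalar problem with identical costs on which, for small stepsizes, exact schemes lose global convergence if they settle too quickly relative to the number of agents.

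**Keywords:** Convex programming · Distributed constrained optimization · Primal-dual algorithms · Global stability · Lower bounds

## 1 Introduction

### 1.1 Problem overview

A network of $n\ge2$ agents has to solve

$$\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta)\qquad\text{subject to}\quad g_j(\theta)\le0,\quad j=1,\dots,m. \tag{1}$$

Only agent $i$ knows $f_i$, and only one agent $o(j)$ knows the scalar constraint $g_j$. Let $\ell_i(\theta,\lambda)=f_i(\theta)+\sum_{j:\,o(j)=i}\lambda_jg_j(\theta)$. With access to all the data, one can run the Arrow-Hurwicz-Uzawa method [2]:

$$\theta^{t+1}=\theta^t-\gamma\sum_i\nabla\ell_i(\theta^t,\lambda^t),\qquad \lambda_j^{t+1}=[\lambda_j^t+\gamma g_j(\theta^t)]_+ . \tag{2}$$

Ren, Bin, Notarnicola and Parisini [1] distribute (2) by means of the Wang-Elia scheme [4]:

$$\begin{aligned}x^{t+1}&=(I-K)x^t-Kz^t-\gamma n\,\Phi(x^t,\lambda^t),\\ z^{t+1}&=z^t+Kx^t,\\ \lambda_j^{t+1}&=[\lambda_j^t+\gamma g_j(x^t_{o(j)})]_+ .\end{aligned} \tag{3}$$

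Here $x_i$ is the estimate of agent $i$, and $\Phi(x,\lambda)=(\nabla\ell_i(x_i,\lambda))_i$. The matrix $K$ is the weighted Laplacian of a connected undirected graph, with spectrum in $[0,1)$.

The main theorem of [1] gives exponential convergence from any compact set of initial conditions, with a stepsize bound that depends on the set. This dependence cannot be removed for all problems, because (2) itself may diverge [3]. Remark 1 of [1] therefore attributes the loss of globality to the constraints rather than to decentralization.

That explanation suggests a natural improvement of the theorem: (3) should converge globally, for small $\gamma$, whenever (2) does. We examine how far this improvement is possible, for (3) and for other linear consensus schemes.

### 1.2 Related Works

Without constraints and with Lipschitz gradients, the Wang-Elia algorithm is globally exponentially stable [5]. With constraints, the centralized method is semiglobally exponentially stable [3]. Li, Pavel, Antsaklis and Lin [6] extend semiglobal convergence to generalized Nash equilibrium problems. They also obtain global convergence for affine constraints, and for Lipschitz constraints with diminishing stepsizes. The divergent trajectories exhibited in [3, 6] involve no disagreement between agents, so they do not isolate an effect of the network.

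For augmented primal-dual flows, global exponential stability holds under affine constraints of full row rank [7] and fails in general [8]. A related obstruction appears in [9]. The necessity part of our Theorem 2 uses the idea behind such obstructions, namely that a large multiplier may be unable to decrease fast enough.

Carnevale, Mimmo and Notarstefano [10] transfer global guarantees from centralized to distributed algorithms by time-scale separation. They assume a globally Lipschitz centralized map. The map in (2) is not globally Lipschitz unless all constraints are affine.

The closest negative result is due to Hong, Zeng, Zhang and Sun [11]. They show that three decentralized methods can diverge when the total cost has a Lipschitz gradient but the local costs do not. By their Lemma 1, this requires nonconvex local costs. In our examples every local function is convex and has a Lipschitz gradient, and the conclusion covers a whole class of schemes.

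The description of distributed algorithms by transfer functions, and of exactness by a zero at $1$, comes from [12, 13]. That integral action constrains the sign of a transient is a classical theme in control [14].

### 1.3 Contribution

All results concern constant stepsizes and the schemes of Assumption 2 below.

Theorem 1 shows that no such scheme, apart from instantaneous averaging, preserves global convergence on all problems. The counterexample has four variables and depends on the scheme. On it, (2) converges globally at a uniform exponential rate, with an overshoot of order $r^p$ for any prescribed $p>1$. From a ball of radius $R$, the centralized method needs $O(\log R)$ iterations, while the distributed one needs at least a power of $R$.

Theorem 2 shows that $p>1$ cannot be replaced by $p=1$. Under Assumption 1, it characterizes the problems on which (2) is globally exponentially stable, and it proves the global version of the theorem of [1] for them.

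Theorem 3 treats the scalar setting in which [1] is written. Divergence then occurs with identical costs, already for (3) on a path of three agents. It is caused by the integral action that makes the scheme exact.

### 1.4 Notation

We write $[s]_+=\max\{0,s\}$. The estimates $x_i$ are the rows of $x\in\mathbb R^{n\times d}$, and $\mathbf 1\theta$ is the matrix whose rows all equal $\theta$. We set $J=\mathbf 1\mathbf 1^\top/n$ and denote the $i$th unit vector by $\mathbf e_i$. The Euclidean (Frobenius) norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. A superscript $t$ on a signal is a time index. Initial multipliers are always nonnegative.

## 2 Main Results

Section 2.1 states the assumptions, Section 2.2 checks them for the standard schemes, and Section 2.3 gives the theorems.

### 2.1 Standing Assumptions

**Assumption 1.** All $f_i$ and $g_j$ are twice continuously differentiable with globally Lipschitz gradients. The sum $\sum_if_i$ is strongly convex with modulus $\mu_f$, each $g_j$ is convex, and (1) is feasible. The gradients of the constraints active at the solution $\theta^\star$ are linearly independent.

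These are the hypotheses of [1], supplemented with Lipschitz gradients. They give a unique multiplier $\lambda^\star$. We write $r_t=|(\theta^t-\theta^\star,\lambda^t-\lambda^\star)|$.

A *scheme* is a sequence of $n\times n$ matrices $(H_t)_{t\ge0}$, independent of $\gamma$, which is the impulse response of the network. It defines the algorithm

$$x^t=y^t-\gamma n\sum_{s<t}H_{t-1-s}\,\Phi(x^s,\lambda^s),\qquad \lambda_j^{t+1}=[\lambda_j^t+\gamma g_j(x^t_{o(j)})]_+ , \tag{4}$$

where $y^t$ is the free response of the network to its initial state.

**Assumption 2.** Each $H_t$ is symmetric and satisfies $H_t\mathbf 1=\mathbf 1$. The matrix $H_0$ has nonnegative entries and a positive diagonal. For some $b>0$ and $\rho\in(0,1)$, the matrices $E_t=H_t-J$ satisfy $\|E_t\|\le b\rho^t$. The rows of every free response have a constant average $\theta^0$, and $y^t-\mathbf 1\theta^0=O(\rho^t)$.

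A scheme is *exact* if $\sum_{t\ge0}E_t=0$. This means that constant local gradients with zero sum cause no disagreement in steady state.

The *cold start at $\theta^0$* is the solution of (4) with $y^t\equiv\mathbf 1\theta^0$ and $\lambda^0=0$. For (3), it is the initialization $x^0=\mathbf 1\theta^0$, $z^0=0$, $\lambda^0=0$. We call $H_t\equiv J$ *instantaneous averaging*. With $y^t\equiv\mathbf 1\theta^0$, it reproduces (2).

### 2.2 Examples of Schemes

Let $W$ be a symmetric doubly stochastic matrix with positive diagonal on a connected graph, and let $\bar W=(I+W)/2$.

| Scheme | $\sum_tH_t\zeta^t$ |
|---|---|
| Wang-Elia, as in (3) | $(1-\zeta)\big((1-\zeta)^2I+\zeta(1-\zeta)K+\zeta^2K^2\big)^{-1}$ |
| EXTRA [15] | $(1-\zeta)(I-2\zeta\bar W+\zeta^2\bar W)^{-1}$ |
| Exact diffusion [16] | $(1-\zeta)\bar W(I-2\zeta\bar W+\zeta^2\bar W)^{-1}$ |
| Gradient tracking [17] | $(1-\zeta)(I-\zeta W)^{-2}$ |
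| Distributed gradient descent | $(I-\zeta W)^{-1}$ |

Each function acts on $\mathbf 1$ as $(1-\zeta)^{-1}$. On the orthogonal complement of $\mathbf 1$, it has no pole in the closed unit disk. For instance, an eigenvalue $k>0$ of $K$ gives poles of modulus $(1-k+k^2)^{-1/2}>1$. Also, $H_0$ is $I$ or $\bar W$.

Hence all five schemes satisfy Assumption 2, and none is instantaneous averaging. The first four are exact, since on the complement of $\mathbf 1$ they vanish at $\zeta=1$. Several communication rounds per iteration are covered by replacing $W$ with a power of $W$.

### 2.3 Instability and Stability Results

We say that a problem has *overshoot order* $p\ge1$ if there are $c,\omega>0$ such that, for all sufficiently small $\gamma$, every solution of (2) satisfies

$$r_t\le c\,e^{-\omega\gamma t}\,(r_0+r_0^p)\qquad\text{for all }t\ge0. \tag{5}$$

Neither the stepsize nor the rate in (5) depends on the initial condition. The case $p=1$ is global exponential stability.

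**Theorem 1.** *Suppose that Assumption 2 holds and that $H_t\ne J$ for some $t$. Let $p\in(1,3]$. There exist constants $\gamma_0,C,\kappa>0$ and a problem satisfying Assumption 1, with $d=4$, one constraint and strongly convex quadratic costs $f_i$, such that:*

1. *For every $\gamma\in(0,\gamma_0/2]$, every solution of (2) satisfies (5) with $c=73$ and $\omega=1/2$.*
2. *For every $\gamma>0$ and every $R\ge C\max\{1,\gamma^{-\kappa}\}$, the cold start of (4) at $R(1,-1,0,1)$ has unbounded $x^t$. If $\gamma\le\gamma_0$, its multiplier tends to infinity at least doubly exponentially.*

For this problem, let $T(R)$ be the least $T$ such that, for some stepsize, all cold starts with $|\theta^0|\le R$ satisfy $\max_i|x_i^t-\theta^\star|\le1$ for all $t\ge T$. The stepsize may depend on $R$.

**Corollary 1.** *As $R\to\infty$, one has $T(R)=O(\log R)$ for (2) and $T(R)=\Omega(R^{1/\kappa})$ for (4).*

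To state the positive result, we need a measure of the initial error of (4). Let $\Phi^\star=\Phi(\mathbf 1\theta^\star,\lambda^\star)$ and define

$$\eta^t=y^t-\mathbf 1\theta^0-\gamma n\sum_{s<t}E_s\Phi^\star,\qquad \sigma_0=\sup_t\rho^{-t}|\eta^t|,\qquad N_0=r_0+\sigma_0. \tag{6}$$

For an exact scheme $\sigma_0$ is finite, since $\sum_{s<t}E_s=-\sum_{s\ge t}E_s$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) For at least one $\gamma>0$, there are $c>0$ and $\mu\in(0,1)$ such that all solutions of (2) satisfy $r_t\le c\mu^tr_0$.*

*(b) Every $g_j$ is globally Lipschitz, and some $v\in\mathbb R^d$ satisfies $\langle\nabla g_j(\theta),v\rangle\ge1$ for all $j$ and $\theta$.*

*(c) For every exact scheme satisfying Assumption 2, there are $\bar\gamma,c,\omega>0$ such that, for all $\gamma\in(0,\bar\gamma]$, all solutions of (4) satisfy*

$$|x^t-\mathbf 1\theta^\star|+|\lambda^t-\lambda^\star|\le c\,e^{-\omega\gamma t}N_0. \tag{7}$$

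Condition (b) allows nonlinear constraints, such as $2\theta+\sqrt{1+\theta^2}\le0$. For (3), the bound (7) gives global exponential stability of the set of optimal equilibria (see Remark 1). Together, the two theorems give a classification.

**Corollary 2.** *Fix $p\ge1$ and an exact scheme satisfying Assumption 2. The following are equivalent:*

- *For every problem of overshoot order $p$ satisfying Assumption 1, in any dimension, some stepsize makes all cold starts converge to the optimum.*
- *Either $p=1$, or the scheme is instantaneous averaging.*

We now turn to scalar problems. For $q\in(1,2]$, define

$$\phi(s)=(1+[s]_+^3)^{q/3}-1. \tag{8}$$

This is a smooth version of $[s]_+^q$. Consider the problem

$$d=1,\qquad f_1(\theta)=\dots=f_n(\theta)=\frac{\theta^2}{2n},\qquad g(\theta)=\phi(\theta)-1, \tag{9}$$

whose only constraint belongs to agent $i$. We say that agent $i$ has a *rebound* if $(H_t)_{ii}<0$ for some $t$.

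**Theorem 3.** *Consider problem (9) and a scheme satisfying Assumption 2.*

1. *For every $\gamma\in(0,1]$, all solutions of (2) converge to the optimum.*
2. *If agent $i$ has a rebound, there are $\gamma_0,C,\kappa>0$ such that the cold start at $R$ is unbounded whenever $0<\gamma\le\gamma_0$ and $R\ge C\gamma^{-\kappa}$.*
3. *If $(H_t)_{ii}>0$ for all $t$, then for all sufficiently small $\gamma$, all solutions of (4) converge to the optimum.*

Distributed gradient descent falls under item 3. An exact scheme can avoid a rebound only by being slow. To make this precise, define the settling time

$$T_i=\min\Big\{T\ge1:\ \sum_{t\ge T}\|E_t\|\le\tfrac12(H_0)_{ii}\Big\}.$$

**Proposition 1.**

1. *For an exact scheme satisfying Assumption 2, agent $i$ has a rebound whenever $T_i<\frac n2(H_0)_{ii}$.*
2. *For every $n$, some such scheme has $H_0=I$, $T_i\le n+1$ and $(H_t)_{ii}>0$ for all $i$ and $t$.*
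3. *For (3), agent $i$ has a rebound if $K_{ii}>1/2$. Every agent has one if $n>20\,k_{\max}/k_{\min}$, where $k_{\min}$ and $k_{\max}$ are the extreme positive eigenvalues of $K$.*

*Proof.* See Appendix B. ∎

As an example, take a path of three agents with edge weights $0.3$. The spectrum of $K$ is $\{0,0.3,0.9\}$ and $K_{22}=0.6$. If the middle agent holds the constraint in (9), then (3) has unbounded solutions for every small stepsize. The same holds on all sufficiently large complete graphs, hypercubes and regular expanders with uniform weights.

## 3 Instability Analysis

This section proves Theorems 1 and 3. The constraint acts as a one-sided wall. A large violation raises the multiplier and throws the estimate far to the other side. In (2), the estimate then returns without crossing the wall again. In (4), a fraction of the displacement comes back with the opposite sign and causes a larger violation.

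### 3.1 The Core Subsystem

The function $\phi$ is convex, because $(1+[s]_+^3)^{1/3}$ is convex and $q>1$. It is nondecreasing and twice continuously differentiable, and it vanishes on $(-\infty,0]$. For $s>0$ we have $\phi'(s)=qs^2(1+s^3)^{q/3-1}$, and $\phi''$ is bounded since $q\le2$. Moreover,

$$\phi(s)\le[s]_+^q,\quad\phi'(s)\le2[s]_+^{q-1}\quad(s\in\mathbb R),\qquad \phi(s)\ge\tfrac12s^q,\quad\phi'(s)\ge\tfrac12s^{q-1}\quad(s\ge2). \tag{10}$$

The lower bounds follow from $\phi(s)\ge s^q-1$ and $\phi'(s)\ge\phi(s)/s$.

Fix an agent $i$, switches $\alpha,\beta\in\{0,1\}$, and $\nu\in(-1,1)^n$ with $\sum_l\nu_l=0$. On $\mathbb R^3$, define

$$f_l(\theta)=\frac1{2n}\Big(\theta_1^2+\theta_2^2+2\nu_l\theta_1\theta_2+\tfrac52\theta_3^2\Big),\qquad g(\theta)=\phi(\theta_1)+\alpha\phi(\theta_2)+\beta\theta_3-1, \tag{11}$$

and give the constraint to agent $i$. Each $f_l$ is strongly convex and $g(0)=-1$. Thus Assumption 1 holds, with $\theta^\star=0$ and $\lambda^\star=0$.

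We first absorb the quadratic costs into the impulse response. For a diagonal matrix $M$, define

$$G_t[M]=H_t-\gamma\sum_{s<t}H_{t-1-s}\,M\,G_s[M]. \tag{12}$$

By linearity, the equation $\xi^t=y^t-\gamma\sum_{s<t}H_{t-1-s}(M\xi^s+n\mathbf e_iu^s)$ has the solution

$$\xi^t=y^t-\gamma\sum_{s<t}G_{t-1-s}[M]\,(My^s+n\mathbf e_iu^s). \tag{13}$$

The sum and the difference of the first two columns of $x^t$ obey such equations, with $M^\pm=I\pm\operatorname{diag}\nu$. The third column obeys one with $M=\frac52I$. Define the *direct* and *cross* responses

$$D_t=\tfrac12\big(G_t[M^+]+G_t[M^-]\big)_{ii},\qquad Q_t=\tfrac12\big(G_t[M^+]-G_t[M^-]\big)_{ii},$$

and let $P_t=(G_t[\frac52I])_{ii}$.

Write $x_i^t=(a_1^t,a_2^t,a_3^t)$. We call $u_1^t=\lambda^t\phi'(a_1^t)\ge0$ and $u_2^t=\alpha\lambda^t\phi'(a_2^t)\ge0$ the *impulses*. By (13), the cold start at $(R,-R,0)$ satisfies

$$\begin{aligned}a_1^t&=R\psi_t-\gamma n\sum_{s<t}\big(D_{t-1-s}u_1^s+Q_{t-1-s}u_2^s\big),\\ a_2^t&=-R\psi_t-\gamma n\sum_{s<t}\big(Q_{t-1-s}u_1^s+D_{t-1-s}u_2^s\big),\\ a_3^t&=-\gamma n\beta\sum_{s<t}P_{t-1-s}\lambda^s,\\ \lambda^{t+1}&=\big[\lambda^t+\gamma\big(\phi(a_1^t)+\alpha\phi(a_2^t)+\beta a_3^t-1\big)\big]_+ ,\end{aligned} \tag{14}$$

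where $\psi_t=1-\gamma\sum_{s<t}(G_s[M^-]M^-\mathbf 1)_i$.

All of $D_t,Q_t,P_t,\psi_t$ are polynomials in $\gamma$. Put $h=1+b$. Since $\|H_t\|\le h$ and $\|M\|\le3$, induction in (12) gives $\|G_t[M]\|\le h(1+3h\gamma)^t$. Hence there is $B\ge2$ such that

$$n|D_t|,\ n|Q_t|,\ n|P_t|,\ |\psi_t|\ \le\ B^{t+1}\qquad(t\ge0,\ 0<\gamma\le1). \tag{15}$$

### 3.2 The Optimization Dynamics

**Lemma 1.** *Let $\beta=1$, $\gamma\le1/2$ and $r\ge r_0$. On problem (11), every solution of (2) satisfies*

$$|\theta_1^t|+|\theta_2^t|+|\theta_3^t|+\lambda^t\le(1-\gamma/2)^t\big(5r+25r^q+48r^{2q-1}\big).$$

*Proof.* The terms containing $\nu_l$ cancel in the total cost. Thus

$$\theta_1^{t+1}=(1-\gamma)\theta_1^t-\gamma\lambda^t\phi'(\theta_1^t),$$

and the same holds for $\theta_2$ with $\alpha\phi'$ in place of $\phi'$. It follows that $\theta_k^t\le(1-\gamma)^tr$ for $k=1,2$. By (10),

$$0\le\varphi_t:=\phi(\theta_1^t)+\alpha\phi(\theta_2^t)\le2(1-\gamma)^tr^q,\qquad \phi'(\theta_k^t)\le2r^{q-1}.$$

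Let $V(\theta_3,\lambda)=|\lambda|+|\theta_3+\lambda/2|$. Moving $\lambda$ toward zero does not increase $V$. Set $w=\theta_3^t+\lambda^t/2$ and $\hat\lambda=\lambda^t+\gamma(\theta_3^t+\varphi_t)$. Since $\theta_3^{t+1}=(1-\frac52\gamma)\theta_3^t-\gamma\lambda^t$, we have

$$\hat\lambda=(1-\gamma/2)\lambda^t+\gamma w+\gamma\varphi_t,\qquad \theta_3^{t+1}+\hat\lambda/2=(1-2\gamma)w+\gamma\varphi_t/2.$$

The multiplier $\lambda^{t+1}=[\hat\lambda-\gamma]_+$ lies between $0$ and $\hat\lambda$. Therefore $V_t=V(\theta_3^t,\lambda^t)$ satisfies

$$V_{t+1}\le(1-\gamma/2)V_t+\tfrac32\gamma\varphi_t.$$

We have $V_0\le2r$ and $\sum_{s<t}(1-\gamma/2)^{t-1-s}(1-\gamma)^s\le\frac2\gamma(1-\gamma/2)^t$. Hence $V_t\le(1-\gamma/2)^t(2r+6r^q)$.

Next, $|\theta_k^{t+1}|\le(1-\gamma)|\theta_k^t|+2\gamma r^{q-1}V_t$ for $k=1,2$. The same summation gives

$$|\theta_k^t|\le(1-\gamma/2)^t(r+8r^q+24r^{2q-1}).$$

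The claim follows because $|\theta_3^t|+\lambda^t\le\frac32V_t$. ∎

### 3.3 The Network Dynamics

The following two sign patterns lead to divergence. In each, $\tau\ge1$ is fixed and the inequalities are required for all sufficiently small $\gamma>0$.

- **(A)** $\alpha=0$, and $D_0,\dots,D_{\tau-1}>0>D_\tau$.
- **(B)** $\alpha=1$, $D_0,\dots,D_{2\tau}>0$, and $Q_0,\dots,Q_{\tau-1}\ge0>Q_\tau$.

Under (A), an impulse returns with the opposite sign in its own coordinate. Under (B), it does so in the other coordinate.

**Lemma 2.** *Suppose that Assumption 2 holds.*

1. *If agent $i$ has a rebound, then (A) holds for some $\tau$, with $\nu=0$ and $\alpha=0$.*
2. *If $H_t\ne J$ for some $t$, then (A) or (B) holds for some $i,\nu,\alpha,\tau$.*

*Proof.* By (12), the coefficient of $\gamma^t$ in $D_t$ is

$$\frac{(-1)^t}2\sum_\pm\big((H_0M^\pm)^tH_0\big)_{ii}.$$

All the matrices involved have nonnegative entries and positive diagonals, so this coefficient is nonzero. Each $D_t$ therefore has a fixed nonzero sign for small $\gamma>0$. Each $Q_t$ also has a fixed sign for small $\gamma>0$, possibly zero. Note that $D_0=(H_0)_{ii}>0$ and $Q_0=0$, and that none of these quantities depends on $\alpha$.

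If some $D_t$ has negative sign, the first such index gives (A). This proves item 1, because $D_t\to(H_t)_{ii}$ as $\gamma\to0$.

For item 2, let $s$ be the first index with $H_s\ne J$. The rows of $H_s$ sum to one, so some row $i$ is not constant. Expanding (12) and using symmetry, we obtain

$$Q_{s+1}=-\gamma\langle\nu,w\rangle+O(\gamma^2),\qquad w_l=\sum_{k=0}^s(H_k)_{il}(H_{s-k})_{il}.$$

If $s=0$, then $w_l=(H_0)_{il}^2$, where $(H_0)_{il}\ge0$. If $s\ge1$, then $w_l=\frac2n(H_s)_{il}+\frac{s-1}{n^2}$. In both cases $w$ is not constant.

Take for $\nu$ a small positive multiple of $(I-J)w$. Then $\langle\nu,w\rangle>0$, so $Q_{s+1}$ has negative sign. If some $D_t$ has negative sign, choose $\alpha=0$ to obtain (A). Otherwise choose $\alpha=1$. The first index $\tau$ at which $Q_\tau$ has negative sign then gives (B). ∎

### 3.4 Interconnection of the Two Dynamics

**Lemma 3.** *Suppose that Assumption 2 holds together with (A) or (B), and let $\beta\in\{0,1\}$. There exist $\gamma_0\in(0,1]$ and $C,\kappa>0$ with the following property. If $0<\gamma\le\gamma_0$ and $R\ge C\gamma^{-\kappa}$, then in (14) the pair $(a_1^t,a_2^t)$ is unbounded and $\lambda^t\to\infty$ at least doubly exponentially.*

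*Proof.* See Appendix A. ∎

**Proof of Theorem 1.** Take $q=(p+1)/2$ and $\beta=1$. Choose $i,\nu,\alpha$ by Lemma 2, and $\gamma_0,C,\kappa$ by Lemma 3. These three variables already handle all $\gamma\le\gamma_0$.

To exclude larger stepsizes, add a fourth variable and the term $L\theta_4^2/(2n)$ to every cost, with $L=2/\gamma_0$. This variable is decoupled from the others. In (2), and at every agent in a cold start of (4), it equals $(1-\gamma L)^t\theta_4^0$.

If $\gamma\le\gamma_0/2$, then $0\le1-\gamma L\le1-\gamma/2$. Lemma 1 and the inequality $r^q\le r+r^p$ give item 1. Item 2 follows from Lemma 3 when $\gamma\le\gamma_0$, and from $|1-\gamma L|>1$ when $\gamma>\gamma_0$. ∎

**Proof of Corollary 1.** For (2), apply item 1 of Theorem 1 with $\gamma=\gamma_0/2$.

For (4), consider the cold start at $\frac R2(1,-1,0,1)$ with $R$ large. It is bounded only if $\gamma<(2C/R)^{1/\kappa}$. In that case its fourth coordinate is at least $(1-\gamma Lt)R/2$, which exceeds $1$ for all $t\le1/(2\gamma L)$. ∎

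**Proof of Theorem 3.** For item 1, we have $\theta^t\le(1-\gamma)^t|\theta^0|$. Hence $g(\theta^t)\le-1/2$ for large $t$. The multiplier is then zero from some time on, after which $\theta^{t+1}=(1-\gamma)\theta^t$.

For item 2, take $\nu=0$ and $\alpha=\beta=0$ in (11). The first coordinate and the multiplier then evolve exactly as in problem (9). Lemmas 2 and 3 give the claim.

For item 3, note that $JE_t=E_tJ=0$. Hence (12) gives

$$G_t[I]=(1-\gamma)^tJ+\tilde E_t,\qquad \tilde E_t=E_t-\gamma\sum_{s<t}E_{t-1-s}\tilde E_s .$$

By induction, $\|\tilde E_t\|\le b(\rho+\gamma b)^t$. Choose $\gamma_1>0$ with $\rho+\gamma_1b<1-\gamma_1$. There is then a $t_1$ such that $(G_t[I])_{ii}>0$ for all $t\ge t_1$ and $\gamma\le\gamma_1$. For the finitely many $t<t_1$, the same inequality holds for small $\gamma$ by continuity.

Apply (13) with $M=I$ and $u^s=\lambda^s\phi'(x_i^s)\ge0$. With $y_\perp^t=y^t-\mathbf 1\theta^0$, the terms containing $y$ add up to

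$$(1-\gamma)^t\mathbf 1\theta^0+y_\perp^t-\gamma\sum_{s<t}\tilde E_{t-1-s}y_\perp^s,$$

which tends to zero. The terms containing $u$ contribute a nonpositive amount to $x_i^t$. Thus $\limsup_t x_i^t\le0$, and again $\lambda^t=0$ from some time on. Since $G_t[I]\to0$, we conclude that $x^t\to0$. ∎

## 4 Stability Analysis

This section proves Theorem 2 and Corollary 2. The implication (c)⇒(a) is the special case $H_t\equiv J$. We write $\tilde\theta=\theta-\theta^\star$ and $\tilde\lambda=\lambda-\lambda^\star$.

### 4.1 Necessity of the Conditions on the Constraints

Assume (a). One step of (2) from $(\theta,0)$ gives $\gamma g_j(\theta)\le\lambda_j^1\le C(1+|\theta|)$ for a constant $C$. A convex function with such an upper bound has bounded gradients. Hence $g_j$ is Lipschitz.

Let $\mathcal C$ be the closed convex hull of all the vectors $\nabla g_j(\theta)$. If $0\notin\mathcal C$, its point $w$ of least norm gives $v=w/|w|^2$, and (b) holds.

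Suppose instead that $0\in\mathcal C$. Choose $T$ with $c\mu^T\sqrt m\le1/4$, and then $\varepsilon>0$ with $\gamma Tc\sqrt m\,\varepsilon\le1/4$. Some finite convex combination of gradients has norm at most $\varepsilon$. Combining the corresponding tangent inequalities gives a probability vector $\pi$ and a constant $C'$ such that

$$\sum_j\pi_jg_j(\theta)\ge-\varepsilon|\tilde\theta|-C'\qquad\text{for all }\theta.$$

Start (2) at $\theta^0=\theta^\star$ and $\lambda_j^0=\lambda_j^\star+R$, so that $r_0=\sqrt mR$. Since $\lambda_j^{t+1}\ge\lambda_j^t+\gamma g_j(\theta^t)$, property (a) gives

$$R/4\ \ge\ \langle\pi,\tilde\lambda^T\rangle\ \ge\ R-R/4-\gamma TC'.$$

This is false for large $R$. Hence (a) implies (b).

### 4.2 Separation of the Average and the Disagreement

Assume (b), fix an exact scheme, and let $\gamma\le1$. From now on, $C$ denotes constants that depend only on the problem and the scheme.

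Let $\theta^t$ be the average of the $x_i^t$, and put $\tilde\Phi^t=\Phi(x^t,\lambda^t)-\Phi^\star$. The rows of $\Phi^\star$ sum to zero. Therefore (4) and (6) give

$$\theta^{t+1}=\theta^t-\gamma\sum_i\tilde\Phi_i^t,\qquad x^t-\mathbf 1\theta^t=\eta^t-\gamma n\sum_{s<t}E_{t-1-s}\tilde\Phi^s. \tag{16}$$

Define $\sigma_{t+1}=\rho\sigma_t+\gamma nb|\tilde\Phi^t|$ and $N_t=r_t+\sigma_t$. Then $|x^t-\mathbf 1\theta^t|\le\sigma_t$.

Write $\xi_j^t=x^t_{o(j)}$ and $\Delta_j^t=g_j(\xi_j^t)-g_j(\theta^\star)$. Constraint $j$ contributes to $\tilde\Phi^t$ the vector

$$w_j^t=\lambda_j^t\nabla g_j(\xi_j^t)-\lambda_j^\star\nabla g_j(\theta^\star)=\tilde\lambda_j^t\nabla g_j(\xi_j^t)+\lambda_j^\star\big(\nabla g_j(\xi_j^t)-\nabla g_j(\theta^\star)\big). \tag{17}$$

The gradients $\nabla g_j$ are bounded and Lipschitz. Hence $|w_j^t|$, $|\tilde\Phi^t|$ and $|\Delta^t|$ are at most $CN_t$. Also, $\lambda_j^\star=[\lambda_j^\star+\gamma g_j(\theta^\star)]_+$ and $[\cdot]_+$ is nonexpansive, so $|\tilde\lambda^{t+1}|\le|\tilde\lambda^t+\gamma\Delta^t|$. We deduce

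$$|\theta^{t+1}-\theta^t|\le C\gamma N_t,\qquad \sigma_{t+1}\le\rho\sigma_t+C\gamma N_t,\qquad N_{t+1}\le(1+C\gamma)N_t. \tag{18}$$

Convexity gives

$$\langle\nabla g_j(\xi_j^t),\xi_j^t-\theta^\star\rangle\ \ge\ \Delta_j^t\ \ge\ \langle\nabla g_j(\theta^\star),\xi_j^t-\theta^\star\rangle .$$

Both multipliers are nonnegative, so $\langle w_j^t,\xi_j^t-\theta^\star\rangle\ge\tilde\lambda_j^t\Delta_j^t$. Replacing $\xi_j^t-\theta^\star$ by $\tilde\theta^t$ in this inner product costs at most $C\sigma_tN_t$. Likewise, by strong convexity,

$$\sum_i\langle\nabla f_i(x_i^t)-\nabla f_i(\theta^\star),\tilde\theta^t\rangle\ge\mu_f|\tilde\theta^t|^2-C\sigma_tN_t.$$

Expanding $r_{t+1}^2$ and inserting these inequalities yields

$$r_{t+1}^2\le r_t^2-2\gamma\mu_f|\tilde\theta^t|^2+C\gamma N_t(\sigma_t+\gamma N_t). \tag{19}$$

### 4.3 Convergence Rate and Exponential Bound

**Lemma 4.** *There exist $\bar\gamma\in(0,1]$ and $\vartheta\in(0,1)$ such that, for $\gamma\le\bar\gamma$ and $T=\lceil1/\gamma\rceil$, every solution satisfies $N_{t+T}\le\vartheta N_t$ for all $t$.*

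*Proof.* Suppose not. Then there are stepsizes $\gamma\to0$, solutions, and time windows with $N_t>0$ and $N_{t+T}\ge(1-o(1))N_t$. The argument uses only one-step relations, so we relabel each window as $[0,T]$ and put $N=N_0$. After passing to a subsequence, $N$ is either bounded or tends to infinity. Note that $1\le\gamma T\le2$.

*The primal error is negligible.* By (18), $N_t\le CN$ and $\sigma_t\le(\rho^t+C\gamma)N$ throughout the window. Thus $\sigma_T=o(N)$ and $\gamma\sum_{t<T}\sigma_t=o(N)$. In particular, $r_T\ge(1-o(1))N$.

Since $r_0\le N$, summing (19) gives $\gamma\sum_{t<T}|\tilde\theta^t|^2=o(N^2)$. The increments of $\theta^t$ are at most $C\gamma N$. So a value $|\tilde\theta^t|\ge\varepsilon N$, with $\varepsilon>0$ fixed, would keep $|\tilde\theta|$ above $\varepsilon N/2$ on a fixed fraction of the window. This is impossible, and therefore

$$\max_{t\le T}|\tilde\theta^t|=o(N),\qquad \gamma\sum_{t<T}|x^t-\mathbf 1\theta^\star|=o(N). \tag{20}$$

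*The multipliers are almost constant.* Let $h_j=-g_j(\theta^\star)\ge0$. Then $\lambda_j^{t+1}=[\lambda_j^t-\gamma h_j+\gamma\Delta_j^t]_+$. By (20) and nonexpansiveness,

$$\lambda_j^t=[\lambda_j^0-\gamma th_j]_++o(N)\qquad\text{uniformly for }t\le T.$$

Set $s_j=\min\{\lambda_j^0,\gamma Th_j\}$. For an active constraint, $s_j=0$. For an inactive one, $\lambda_j^\star=0$ and $(\lambda_j^0-s_j)^2\le(\lambda_j^0)^2-s_j^2$. Consequently,

$$(1-o(1))N^2\le r_T^2\le|\tilde\lambda^0|^2-\sum_js_j^2+o(N^2).$$

Since $|\tilde\lambda^0|\le N$, it follows that

$$s_j=o(N),\qquad \max_{t\le T}|\lambda^t-\lambda^0|=o(N),\qquad |\tilde\lambda^0|=(1-o(1))N. \tag{21}$$

*Contradiction.* Sum the first equation of (16) over the window. By (17), (20) and (21),

$$\sum_j\tilde\lambda_j^0\,\Gamma_j=o(N),\qquad\text{where }\ \Gamma_j=\frac1T\sum_{t<T}\nabla g_j(\xi_j^t). \tag{22}$$

Suppose first that $N\to\infty$. Then $\lambda^\star=o(N)$ and the $\Gamma_j$ are bounded. Taking the inner product of (22) with $v$ gives

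$$\sum_j\lambda_j^0\le\sum_j\lambda_j^0\langle\Gamma_j,v\rangle=o(N).$$

Hence $\tilde\lambda^0=o(N)$, which contradicts (21).

Suppose now that $N$ is bounded. For an inactive constraint, $s_j\to0$ while $\gamma Th_j\ge h_j>0$, so eventually $\tilde\lambda_j^0=s_j=o(N)$. Moreover, (20) gives $\Gamma_j\to\nabla g_j(\theta^\star)$. By (22) and linear independence, $\tilde\lambda_j^0=o(N)$ for the active constraints as well. This again contradicts (21). ∎

Lemma 4 and (18) give $N_t\le C\vartheta^{\lfloor t/T\rfloor}N_0$. Since $T\le2/\gamma$, this proves (7) and completes the proof of Theorem 2. ∎

**Proof of Corollary 2.** For $p=1$, apply Theorem 2. For instantaneous averaging, cold starts are solutions of (2). In every other case, apply Theorem 1 with $\min\{p,3\}$, noting that overshoot order $3$ implies every larger order. ∎

**Remark 1.** The optimal equilibria of (3) form the set $\mathcal A^\star=\{(\mathbf 1\theta^\star,z^{\rm e},\lambda^\star):Kz^{\rm e}=-\gamma n\Phi^\star\}$. For (3), $\eta^t$ is the zero-average part of the free response from $(x^0-\mathbf 1\theta^\star,z^0-z^{\rm e})$. Hence $N_0$ is at most a constant times the initial distance to $\mathcal A^\star$. Furthermore,

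$$K(z^t-z^{\rm e})=(I-K)(x^t-\mathbf 1\theta^\star)-(x^{t+1}-\mathbf 1\theta^\star)-\gamma n\tilde\Phi^t,$$

so (7) controls the distance of the full state to $\mathcal A^\star$. Under Assumption 1 and condition (b), the bound of [1, Theorem 1] therefore holds globally, with rate $e^{-\omega\gamma}$ and a prefactor independent of $\gamma$.

## 5 Conclusions

For the schemes considered here, treating the network as a small perturbation of the centralized method is valid globally when the centralized overshoot is linear and the scheme is exact. It can fail as soon as the overshoot is any larger power of the initial error. No constant stepsize repairs this failure, and additional communication does not repair it on all problems unless averaging becomes instantaneous.

Two mechanisms are responsible. One is a coupling between coordinates that cancels only in the total cost. The other is the rebound produced by integral action.

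The results do not cover nonlinear or nonsymmetric schemes, or varying stepsizes. Overshoots such as $r\log r$, which lie between $r$ and every larger power, also remain open.

## Appendix A. Proof of Lemma 3

The strict inequalities in (A) or (B) involve finitely many nonzero polynomials in $\gamma$. Hence there is a fixed power $\delta\le1$ of $\gamma$ such that, for small $\gamma$, each of these polynomials multiplied by $\gamma n$ has absolute value at least $\delta$. Put

$$\epsilon=\frac{(q-1)^2}{2q},\qquad C_1=B^{\tau+1}(6\tau+7).$$

Choose $\gamma_0\le1$ so that the following hold for all $\gamma\le\gamma_0$:

- the sign pattern holds with the margin $\delta$;
- $\gamma^2C_1\le1/(8\tau+8)$;
- $\psi_j\in[\frac12,2]$ for $j\le\tau+1$.

Below, "for large $X$" refers to finitely many conditions, including $X\ge2$. Each requires a fixed positive power of $X$ to exceed a constant times a fixed power of $1/\gamma$. All of them hold when $X\ge C_2\gamma^{-\kappa}$, for constants $C_2,\kappa>0$ that do not depend on $t$, $\gamma$ or $R$.

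**The influence of the past.** Define

$$U_t=RB^{t+1}+\sum_{s<t}B^{t-s}(u_1^s+u_2^s),\qquad S_t=\sum_{s<t}B^{t-s}\lambda^s.$$

For $k=1,2$, let $\hat a_k(t,j)$ be the expression for $a_k^{t+j}$ in (14) with all terms $s\ge t$ deleted. By (15),

$$|\hat a_k(t,j)|\le B^jU_t,\qquad |a_3^t|\le\gamma S_t. \tag{23}$$

In case (A), let $k=1$. In case (B), let $k\in\{1,2\}$ and $k'=3-k$. We call $t$ a *peak of height $X$ in coordinate $k$* if:

- **(P1)** $a_k^t=X$ and $X^{1/q}\le\lambda^t\le4\gamma X^q$;
- **(P2)** $U_t\le4B^{\tau+1}X/\delta$ and $S_t\le\gamma X^q$;
- **(P3)** in case (B), $\hat a_{k'}(t,j)\le0$ for $0\le j\le\tau$.

Steps 1–3 show that, for large $X$, a peak at $t$ is followed by a peak at $t'=t+\tau+1$ of height $X'\ge X^{1+\epsilon}$. Step 4 produces the first peak.

**Step 1: only one impulse occurs in $[t,t')$.** Let $u=\lambda^t\phi'(X)$. Since $1/q+q-1=1+2\epsilon$, (10) and (P1) give

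$$\tfrac12X^{1+2\epsilon}\le u\le8X^{2q-1}.$$

By (P2), for large $X$,

$$B^{2\tau+1}U_t\le\delta u/2. \tag{24}$$

The impulse in the other coordinate vanishes at time $t$. This follows from $\alpha=0$ in case (A), and from (P3) in case (B).

Let $1\le j\le\tau$, and suppose that $u$ is the only nonzero impulse in $[t,t+j)$. By (23) and (24),

$$a_k^{t+j}=\hat a_k(t,j)-\gamma nD_{j-1}u\le\delta u/2-\delta u<0.$$

In case (B), we also have $a_{k'}^{t+j}=\hat a_{k'}(t,j)-\gamma nQ_{j-1}u\le0$. Thus at time $t+j$ both impulses vanish, and so does $\phi(a_1)+\alpha\phi(a_2)$. By induction, this holds for all $j=1,\dots,\tau$.

**Step 2: the next violation.** Let $X'=a_1^{t'}$ in case (A), and $X'=a_{k'}^{t'}$ in case (B). The impulse $u$ contributes $\gamma n|D_\tau|u$ or $\gamma n|Q_\tau|u$ to $X'$, respectively. This contribution lies between $\delta u$ and $B^{\tau+1}u$. By (23) and (24), the past contributes at most $\delta u/2$ in absolute value. Hence, for large $X$,

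$$X^{1+\epsilon}\le\delta u/2\le X'\le2B^{\tau+1}u\le16B^{\tau+1}X^{2q-1}. \tag{25}$$

It follows that

$$U_{t'}=B^{\tau+1}(U_t+u)\le2B^{\tau+1}u\le4B^{\tau+1}X'/\delta,$$

which is the first part of (P2) at $t'$.

In case (B), the two coordinates exchange roles. For $0\le j\le\tau$,

$$\hat a_k(t',j)=\hat a_k(t,\tau+1+j)-\gamma nD_{\tau+j}u\le\delta u/2-\delta u<0.$$

This is (P3) at $t'$.

**Step 3: the multiplier.** Put $Z=\gamma X^q$. By (10) and (P1), $\lambda^t+\gamma\phi(X)\in[Z/2,5Z]$. By Step 1, the only other increments of $\lambda$ before time $t'$ are the $\tau+1$ terms $\gamma(\beta a_3^s-1)$ with $t\le s<t'$.

Let $t\le s\le t'$. If $\lambda\le6Z$ on $[t,s)$, then (P2) gives $S_s\le C_1Z$. By (23), for large $X$,

$$|\gamma(\beta a_3^s-1)|\le\gamma^2C_1Z+X^{-q}Z\le\frac Z{4(\tau+1)}.$$

Induction on $s$ now shows that

$$Z/4\le\lambda^s\le6Z\quad(t<s\le t'),\qquad S_{t'}\le C_1Z. \tag{26}$$

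Since $X'\ge X^{1+\epsilon}$, for large $X$ we obtain $\lambda^{t'}\le4\gamma(X')^q$ and $S_{t'}\le\gamma(X')^q$. Finally, $2-1/q=q-2\epsilon$, so (25) gives, for large $X$,

$$(X')^{1/q}\le16B^{\tau+1}X^{q-2\epsilon}\le\gamma X^q/4\le\lambda^{t'}.$$

Hence $t'$ is a peak of height $X'$.

**Step 4: the first peak.** Since $\lambda^0=0$, no impulse occurs at time $0$. Thus $X=a_1^1=R\psi_1\in[R/2,2R]$. For large $X$, we have $\lambda^1=\gamma(\phi(R)-1)$ and

$$X^{1/q}\le\gamma\big((X/2)^q-2\big)\le\lambda^1\le\gamma R^q\le4\gamma X^q.$$

Moreover, $U_1=RB^2\le2B^2X$, $S_1=0$, and $\hat a_2(1,j)=-R\psi_{j+1}<0$ for $0\le j\le\tau$. So $t=1$ is a peak in coordinate $1$ whenever $R\ge2C_2\gamma^{-\kappa}$.

By induction, for every $l\ge0$ the time $1+l(\tau+1)$ is a peak of height at least $2^{(1+\epsilon)^l}$. The lower bound in (26) gives the stated growth of $\lambda^t$. ∎

## Appendix B. Proof of Proposition 1

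*Item 1.* Suppose that $(H_t)_{ii}\ge0$ for all $t$. By exactness,

$$(H_0)_{ii}\le\sum_{t<T_i}(H_t)_{ii}=\frac{T_i}n-\sum_{t\ge T_i}(E_t)_{ii}\le\frac{T_i}n+\frac12(H_0)_{ii}.$$

Thus $T_i\ge\frac n2(H_0)_{ii}$.

*Item 2.* Take $E_0=I-J$, and $E_t=-\frac1n(1-\frac1n)^{t-1}(I-J)$ for $t\ge1$. These matrices sum to zero. For $t\ge1$, we have $(H_t)_{ii}=\frac1n\big(1-(1-\frac1n)^t\big)>0$. Finally, $\sum_{t\ge n+1}\|E_t\|=(1-\frac1n)^n<\frac12$.

*Item 3.* Direct computation from (3) gives $H_0=I$, $H_1=I-K$ and $H_2=I-2K$. This proves the first claim.

For the second, suppose that agent $i$ has no rebound. Then

$$F(s)=\sum_{t\ge0}(H_t)_{ii}(1+s)^{-t-1}$$

is nonincreasing for $s>0$. Diagonalizing $K$ in the formula of Section 2.2 gives

$$F(s)=\frac1{ns}+F_\perp(s),\qquad F_\perp(s)=\sum_{k>0}\pi_k\frac s{s^2+ks+k^2}.$$

Here $k$ ranges over the positive eigenvalues of $K$, and the weights $\pi_k\ge0$ sum to $1-1/n$.

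The logarithmic derivative of $s/(s^2+ks+k^2)$ is $\frac1s\cdot\frac{k^2-s^2}{s^2+ks+k^2}$. It is at least $3/(7s)$ when $k\ge2s$. At $s=k_{\min}/2$, the inequality $F'(s)\le0$ therefore yields

$$\frac3{7s}F_\perp(s)\le F_\perp'(s)\le\frac1{ns^2}.$$

Hence $F(k_{\min}/2)\le20/(3nk_{\min})$. On the other hand, $F(k_{\max})\ge1/(3k_{\max})$. Since $F$ is nonincreasing, $n\le20\,k_{\max}/k_{\min}$. ∎
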